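# Best Approximation of Integral Functionals on Compact Subsets of $H^n$ via Few-View Measurements and Scalar Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of scalar nonlinearities of linear measurements approximate every continuous functional on a compact set of images. In tomography the measurements come grouped into views. We ask what survives when each nonlinearity may consult only $k$ views, while the number of terms and the total number of views are unlimited. For integral functionals $\int\Phi(u(x))\,dx$ we find the exact answer. The worst-case error over compact sets equals the error of best uniform approximation of $\Phi$ by polynomials of degree $\max(k\ell,\ell+1)$, where $\ell$ is the dimension of the detector. For the operator $u\mapsto\Phi\circ u$ the same formula holds with degree $k\ell$. The lower bounds come from pairs of random images that have very different histograms and exactly the same joint law in any $k$ views.

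**Keywords:** ridge functions; compact sets; integral functionals; tomography; best polynomial approximation; moment matching; Cramér–Wold theorem; cryo-electron microscopy

## 1 Introduction

Many quantities extracted from an image are averages of a function of its grey values. Energy, the $L^1$ norm and the discrepancy between two channels are all of the form
$$f_\Phi(u)=\int_\Omega\Phi\bigl(u_1(x),\dots,u_n(x)\bigr)\,dx .$$
Krylov and Penkin [11] show that every continuous functional on a compact subset of a product Hilbert space $H^n$ is a uniform limit of models
$$g(u_1,\dots,u_n)=\sum_{j=1}^r\zeta_j\Bigl(\sum_{i=1}^n\varphi_{ji}(u_i)\Bigr),\qquad \varphi_{ji}\in H^*,\quad \zeta_j\in C(\mathbb R).\tag{1}$$
Their first two illustrations are integral functionals and tomography, and they propose studying structural constraints on the measurements.

Taken together, the two illustrations raise a question. A scanner delivers its data one projection, or view, at a time, whereas a general measurement in (1) mixes all views. *How well can $f_\Phi$ be approximated if each term of (1) may combine only $k$ views?* Different terms may use different views, so the model as a whole lacks no information about the image. The constraint arises when small groups of views are processed separately and the results are added. Its dual arises when each specimen in a population can be imaged only $k$ times.

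We prove that the answer is a classical quantity. For projections onto $\ell$-dimensional detectors, the worst-case error over compact sets of images is exactly the distance from $\Phi$ to the polynomials of degree
$$m=\max(k\ell,\ \ell+1).$$
In the worst case, therefore, arbitrary nonlinearities and unlimited width do no better than replacing $\Phi$ by a polynomial.

Section 3 converts this into bounds on the number of views, and Section 4 gives applications and discusses earlier work. Appendix A treats the operator $u\mapsto\Phi\circ u$, and Appendix B interprets that result for imaging pipelines.

The upper bound is a short Fourier computation. The difficulty in the lower bound is that the $\zeta_j$ can be arbitrarily large and irregular. We need two random images whose $k$-view laws agree exactly, for a continuum of views at once. We first build such a pair on a discrete cube, and then carry it to $\Omega$ by rapid oscillations.

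## 2 Main result

Fix integers $1\le\ell<d$ and $k,n\ge1$. Let $\Omega\subset\mathbb R^d$ be a bounded open set of volume $1$, let $H=L^2(\Omega)$, and let $\Gamma\subset\mathbb R^n$ be compact and convex with nonempty interior.

An *image* is an element $u\in H^n$ with values in $\Gamma$. We call it *smooth* if it differs from a constant by an element of $C_c^\infty(\Omega;\mathbb R^n)$. Its *histogram* $\operatorname{hist}u$ is the law of $u(x)$ for $x$ uniform in $\Omega$. We compare histograms in the Wasserstein distance $W_1$, which metrizes weak convergence on $\Gamma$ and satisfies $W_1(\operatorname{hist}u,\operatorname{hist}u')\le\|u-u'\|_{L^1}$.

A *view* is an $\ell$-dimensional linear subspace $\theta\subset\mathbb R^d$, with orthogonal projector $\pi_\theta$. It records
$$R_\theta u(y)=\int_{\theta^\perp}u(y+z)\,dz,\qquad y\in\theta,$$
where $u$ is extended by zero. A *$k$-view measurement* is a functional
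$$L(u)=\sum_{s=1}^k\langle R_{\theta_s}u,h_s\rangle=\int_\Omega u(x)\cdot\sum_{s=1}^k h_s(\pi_{\theta_s}x)\,dx,\qquad h_s\in L^2(\theta_s;\mathbb R^n).\tag{2}$$
Let $\mathcal V_k$ be the linear space of finite sums $\sum_j\zeta_j(L_j(u))$, where each $\zeta_j$ is continuous and each $L_j$ is a $k$-view measurement with its own views.

Random images $U_0,U_1$ are *$k$-equivalent* if, for all $\theta_1,\dots,\theta_k$, the law of $(R_{\theta_1}U_\nu,\dots,R_{\theta_k}U_\nu)$ does not depend on $\nu\in\{0,1\}$. By uniqueness of characteristic functionals, this holds if and only if $\mathbb Eg(U_0)=\mathbb Eg(U_1)$ for all $g\in\mathcal V_k$.

Finally, for $\Phi\in C(\Gamma)$ put $E_m(\Phi)=\min_{\deg p\le m}\max_\Gamma|\Phi-p|$, where $\deg$ is the total degree.

**Theorem 1 (Exact error on compact sets).** *Let $m=\max(k\ell,\ell+1)$.*

*(a) For every $\Phi\in C(\Gamma)$,*
$$\sup_K\ \inf_{g\in\mathcal V_k}\ \sup_{u\in K}|f_\Phi(u)-g(u)|=E_m(\Phi),$$
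*where $K$ runs over the compact sets of images in $H^n$.*

*(b) Let $\mu_0,\mu_1$ be probability measures on $\Gamma$ with the same moments of degree at most $m$, and let $\varepsilon>0$. There are $k$-equivalent random images $U_0,U_1$, with values in a finite-dimensional compact convex set of smooth images, such that*
$$\mathbb E\,W_1(\operatorname{hist}U_\nu,\mu_\nu)<\varepsilon,\qquad\nu=0,1.$$
*Conversely, the mean histograms of any two $k$-equivalent random images have the same moments of degree at most $m$.*

*Proof.*

**Step 1 (polynomial integrands).** Let $\deg p\le m$. Since $\mathcal V_k$ contains the constants, we may assume $p(0)=0$. Enclose $\Omega$ in a box $\Omega'$, extend $u$ by zero, and let $u_N$ be its Fejér means on $\Omega'$. They are bounded by $\max_\Gamma|z|$, and they converge to $u$ in $L^2$ uniformly on compact sets. Hence
$$g_N(u):=\int_{\Omega'}p(u_N)\,dx\longrightarrow f_p(u),$$
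boundedly on all images and uniformly on compact sets of images.

The functional $g_N$ is a finite linear combination of products of Fourier coefficients
$$\widehat u_{i_1}(\xi_1)\cdots\widehat u_{i_j}(\xi_j),\qquad j\le m,\quad\xi_1+\dots+\xi_j=0.$$
The frequencies in each product lie in a union of $k$ views. If $j\le k\ell$, split them into groups of at most $\ell$. If $j=\ell+1$, their sum is zero, so a single view contains them all.

For $\xi\in\theta$, the real and imaginary parts of $\widehat u_i(\xi)$ are measurements from the view $\theta$. Every real polynomial is a linear combination of powers of linear forms, so $g_N\in\mathcal V_k$. This proves the upper bound in (a). By dominated convergence it also proves the converse in (b).

**Step 2 (reduction to two claims).** By the Hahn–Banach theorem there are probability measures $\mu_0,\mu_1$ on $\Gamma$ with equal moments of degree at most $m$ such that
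$$\int\Phi\,d\mu_0-\int\Phi\,d\mu_1=2E_m(\Phi).\tag{3}$$
If $U_0,U_1$ are $k$-equivalent and take values in $K$, then every $g\in\mathcal V_k$ satisfies
$$2\sup_K|f_\Phi-g|\ge\mathbb Ef_\Phi(U_0)-\mathbb Ef_\Phi(U_1).$$
Thus the existence statement in (b) gives the lower bound in (a), and only that statement remains to be proved. Adding a constant to all images preserves $k$-equivalence, so assume $0\in\operatorname{int}\Gamma$.

Let $G=\mathbb F_2^M$. A function $v\colon G\to\mathbb R^n$ has a Walsh expansion
$$v(y)=\sum_{S\in G}\widehat v(S)(-1)^{S\cdot y}$$
and a histogram with respect to the uniform measure on $G$. Call $T\subset G$ *visible* if it lies in a union of $k$ linear subspaces of dimension at most $\ell$. Visible sets have at most $\kappa:=k2^\ell$ elements. Visibility is preserved by taking subsets, taking linear images, and adjoining $0$.

Call random functions $V_0,V_1$ on $G$ *matched* if their values lie in a fixed compact subset of $\operatorname{int}\Gamma$, and $\widehat V_0|_T$ and $\widehat V_1|_T$ have the same law for every visible $T$. Part (b) follows from the next two claims.

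> **Claim A.** For $\mu_0,\mu_1,\varepsilon$ as in (b), there is a matched pair on some $\mathbb F_2^M$ with $\mathbb EW_1(\operatorname{hist}V_\nu,\mu_\nu)<\varepsilon$. This also holds for $\ell=0$.

> **Claim B.** Let $V_0,V_1$ be a matched pair on $G$, and let $\varepsilon>0$. There is a measurable map $\Lambda\colon\Omega\to G$ whose distribution is within $\varepsilon$ of uniform in total variation, and there are $k$-equivalent random images $U_0,U_1$, with values in a finite-dimensional compact convex set of smooth images, such that $\mathbb E\|U_\nu-V_\nu\circ\Lambda\|_{L^1}<\varepsilon$ under suitable couplings.

We will use the following *repair* three times. Let $P_0,P_1$ be probability measures, and let $\mathcal A$ be a class of bounded measurable functions containing $1$. Suppose a signed measure $\sigma$ agrees with $P_0-P_1$ on $\mathcal A$. Its positive and negative parts then have the same mass $c=\|\sigma\|/2$, and the probability measures
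$$P_0'=\frac{P_0+\sigma^-}{1+c},\qquad P_1'=\frac{P_1+\sigma^+}{1+c}\tag{4}$$
agree on $\mathcal A$. Samples from $P_\nu'$ and $P_\nu$ can be coupled to coincide with probability at least $1-c$.

**Step 3 (matching visible moments of high order).** Dilating both $\mu_\nu$ by a factor slightly below $1$ preserves the equality of their moments. So we may assume that they are supported in a compact convex set $\Gamma_1\subset\operatorname{int}\Gamma$.

Put $D=3\kappa+3$ and fix $\eta>0$. We construct laws $P_0,P_1$ on $\Gamma_1^G$, for some $G$, with three properties:

1. For each visible $T$, the mixed moments of $\widehat v|_T$ of order at most $D$ agree under $P_0$ and $P_1$.
2. Under both laws, $\mathbb E\widehat v(S)=0$ for $S\ne0$.
3. The mean histogram under $P_\nu$ is within $\eta$ of $\mu_\nu$.

For a tuple $\mathbf S=(S_1,\dots,S_j)$, let
$$\operatorname{Rel}\mathbf S=\Bigl\{c\in\mathbb F_2^j:\ \sum_ac_aS_a=0\Bigr\}.$$
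Call a subspace $C\subset\mathbb F_2^j$ *admissible* if $C=\operatorname{Rel}\mathbf S$ for a tuple, in some cube, whose entries form a visible set. If $\operatorname{Rel}\mathbf S'\supset\operatorname{Rel}\mathbf S$, then $\mathbf S'$ is a linear image of $\mathbf S$. Thus every relation space containing an admissible one is admissible.

For admissible $C\subset\mathbb F_2^j$ with $j\le D$, and channel indices $\mathbf i=(i_1,\dots,i_j)$, define
$$t_{C,\mathbf i}(v)=\sum_{\operatorname{Rel}\mathbf S\supset C}\ \prod_{a=1}^j\widehat v_{i_a}(S_a)=\mathbb E\prod_{a=1}^jv_{i_a}(y_a).\tag{5}$$
Here $y_a=\sum_qc^q_az_q$, where $(c^q)$ is a basis of $C$ and the $z_q$ are independent and uniform in $G$. The second equality follows by inserting the Walsh expansion.

Collect these finitely many numbers, together with the constant $1$, in a vector $\mathbf t(v)$. Its length does not depend on $M$. By (5), it is unchanged if we add dummy variables to $v$ or compose $v$ with an element of $GL(G)$.

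Now let the values $v(y)$, $y\in G$, be independent with law $\mu_\nu$. Partition $\{1,\dots,j\}$ into classes by declaring $a\sim b$ when $c_a=c_b$ for all $c\in C$. If $a\sim b$, then $y_a=y_b$. Otherwise $y_a-y_b$ is uniform in $G$. Hence, as $M\to\infty$,
$$\mathbb E\,t_{C,\mathbf i}(v)=\prod_{\text{classes }J}\int\prod_{a\in J}z_{i_a}\,d\mu_\nu(z)+O(2^{-M}).\tag{6}$$

*Every class has at most $m$ elements.* To see this, write $C=\operatorname{Rel}\mathbf S$ with visible entries, and suppose $|J|\ge\ell+2$. Every element of $C$ is constant on $J$, so no nonzero relation is supported on a proper subset of $J$. Hence any $\ell+1$ of the vectors $S_a$, $a\in J$, are independent. Each of the $k$ covering subspaces therefore accounts for at most $\ell$ indices of $J$, and $|J|\le k\ell$.

Consequently the main term in (6) does not depend on $\nu$, and
$$\int\mathbf t\,d\bigl(\mu_0^{\otimes G}-\mu_1^{\otimes G}\bigr)\longrightarrow0.$$
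This vector lies in the finite-dimensional span of all vectors $\mathbf t(v)$, where $v$ is $\Gamma_1$-valued on any cube. Fix a basis $\mathbf t(v^1),\dots,\mathbf t(v^s)$ of that span. For large $M$, regard the $v^q$ as functions on $G$ by adding dummy variables. The discrepancy then equals $\sum_q\gamma_q\mathbf t(v^q)$, with all $\gamma_q\to0$. Apply (4) with $\sigma=\sum_q\gamma_q\delta_{v^q}$. For large $M$, the resulting laws have the same $\mathbb E\mathbf t$ and satisfy property 3.

Next average both laws over $GL(G)$. Tuples with the same relation space form a single orbit, so $\mathbb E\prod_a\widehat v_{i_a}(S_a)$ now depends only on $\operatorname{Rel}\mathbf S$ and $\mathbf i$. Downward induction on $C$ in (5) gives property 1.

Finally average over translations of $G$. A translation multiplies each Walsh monomial by a sign, so property 1 is kept and property 2 is gained. Neither averaging changes histograms.

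**Step 4 (from moments to laws).** Keep $G$, $P_\nu$ and $\eta$ fixed. Let $G'$ be another cube, of cardinality $B\to\infty$. All constants in this step are independent of $B$. On $G\times G'$ define
$$V_\nu(y,b)=v_b(y),$$
where the $v_b$, $b\in G'$, are independent with law $P_\nu$. Then
$$\widehat V_\nu(S,S')=\frac1B\sum_{b\in G'}(-1)^{S'\cdot b}\,\widehat v_b(S).\tag{7}$$
Let $Z$ be an independent random function whose Walsh coefficients are independent $N(0,B^{-4/3}I_n)$ vectors.

Let $T\subset G\times G'$ be visible. Its projection to $G$ is visible. By (7), $\widehat V_\nu|_T$ is a sum of $B$ independent vectors of size $O(1/B)$, and by property 1 their moments up to order $D$ do not depend on $\nu$.

For measurable $F$ with $|F|\le1$, the function $z\mapsto\mathbb EF(z+\widehat Z|_T)$ has derivatives of order $D+1$ bounded by $O(B^{2(D+1)/3})$. Exchange the $B$ summands one at a time and apply Taylor's formula. The total variation distance between the two laws of $(\widehat V_\nu+\widehat Z)|_T$ is then
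$$O\bigl(B\cdot B^{-(D+1)}\cdot B^{2(D+1)/3}\bigr)=O(B^{-\kappa-1/3}),\tag{8}$$
uniformly in $T$.

Consider the event that $\max|Z|\le\eta$ and $|\widehat V_\nu|\le\eta$ at all nonzero frequencies. Each coordinate of each value of $Z$ has variance $|G|B^{-1/3}$. By property 2, the coefficients (7) at nonzero frequencies have mean zero. Gaussian tail bounds and Hoeffding's inequality show that the event fails with probability $O(e^{-cB^{1/3}})$ for some $c>0$. Let $Q_\nu$ be the law of $V_\nu+Z$ conditioned on this event. The bound (8) still holds for $Q_0,Q_1$.

Let $\Pi_T$ keep the Walsh coefficients in $T\cup\{0\}$ and erase the others, so that $\Pi_T\Pi_{T'}=\Pi_{T\cap T'}$. Put
$$\sigma=\sum_{T\text{ visible}}\ \sum_{T'\subset T}(-1)^{|T\setminus T'|}\,(\Pi_{T'})_*(Q_0-Q_1).$$
Apply $(\Pi_{T_0})_*$ for a visible $T_0$. The inner sum cancels unless $T\subset T_0$, and inclusion–exclusion gives
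$$(\Pi_{T_0})_*\sigma=(\Pi_{T_0})_*(Q_0-Q_1).$$
There are $O(B^\kappa)$ visible sets, so $\|\sigma\|=O(B^{-1/3})$ by (8).

Since $\widehat V_\nu(0)\in\Gamma_1$, all functions in the supports of $Q_\nu$ and $\sigma$ take values within $(2\kappa+1)\eta$ of $\Gamma_1$. If $\eta$ was chosen small, the repair (4) therefore produces a matched pair.

By the law of large numbers, $\operatorname{hist}V_\nu=B^{-1}\sum_b\operatorname{hist}v_b$ converges in probability to the mean histogram under $P_\nu$. Adding $Z$ moves it by at most $\eta$ on the conditioning event. The conditioning and the repair change the law by $o(1)$. Taking $\eta$ small and then $B$ large proves Claim A. Nothing in Steps 3 and 4 used $\ell\ge1$.

**Step 5 (an identity for $k$-view measurements).** Suppose $\xi_1,\dots,\xi_r\in\mathbb R^d$ do not lie in a union of $k$ views. For each colouring of $\{1,\dots,r\}$ with $k$ colours, some colour contains $\ell+1$ independent vectors $\xi_a$. Choose a minor of order $\ell+1$ that is nonzero on these vectors, and regard it as a polynomial in the corresponding vector variables $\eta_a\in\mathbb R^d$. Multiply these minors over all colourings and normalize. This gives a homogeneous polynomial
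$$\Delta(\eta_1,\dots,\eta_r)=\sum_\alpha c_\alpha\prod_{a=1}^r\eta_a^{\alpha_a},\qquad\Delta(\xi_1,\dots,\xi_r)=1.$$

Let $h=\sum_sh_s\circ\pi_{\theta_s}$ be the kernel in (2), with components $h^1,\dots,h^n$. For any channels $i_1,\dots,i_r$,
$$\Delta(\nabla_{x_1},\dots,\nabla_{x_r})\,\bigl[h^{i_1}(x_1)\cdots h^{i_r}(x_r)\bigr]=0$$
in the sense of distributions. Indeed, expanding the product gives one term for each colouring. On that term, the gradients belonging to colour $s$ act only along $\theta_s$. Since $\dim\theta_s=\ell$, the minor chosen for this colouring annihilates the term.

Fix $\chi\in C_c^\infty(\Omega)$ and $\lambda\ge1$. Testing against $\prod_a\chi(x_a)e^{\mathrm i\lambda\xi_a\cdot x_a}$ gives, for every $k$-view measurement $L$,
$$\sum_\alpha c_\alpha\prod_{a=1}^rL(\phi_{a,\alpha}\mathbf e_{i_a})=0.\tag{9}$$
Here $L$ is extended complex-linearly, $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^n$, and
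$$\phi_{a,\alpha}=(\mathrm i\lambda)^{-|\alpha_a|}\partial^{\alpha_a}\bigl(\chi e^{\mathrm i\lambda\xi_a\cdot x}\bigr)=\xi_a^{\alpha_a}\chi e^{\mathrm i\lambda\xi_a\cdot x}+O(1/\lambda)\tag{10}$$
in the supremum norm.

Insert (10) into (9) and use $\Delta(\xi_1,\dots,\xi_r)=1$. It follows that $\prod_aL(\chi e^{\mathrm i\lambda\xi_a\cdot x}\mathbf e_{i_a})$ equals $1/\lambda$ times a linear combination of $r$-fold products of values of $L$ on test functions. The test functions and coefficients do not depend on $L$. Their number, the coefficients and the supremum norms are bounded independently of $\lambda$.

**Step 6 (placing the cube in $\Omega$).** Let $V_0,V_1$ be matched on $G=\mathbb F_2^M$, and let $X$ be the space of all functions $G\to\mathbb R^n$. Choose $s<1$ so that the open convex set $\mathcal O=(s\operatorname{int}\Gamma)^G$ contains the supports of their laws.

Choose a $d\times M$ matrix $\Xi$, with columns $\omega_j$, that maps every independent family of at most $\ell+1$ integer vectors to an independent family. Almost every matrix does this, because $d\ge\ell+1$.

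Define $\Lambda_\lambda\colon\Omega\to G$ almost everywhere by
$$(-1)^{\Lambda_\lambda(x)_j}=\operatorname{sgn}\cos(\lambda\omega_j\cdot x).$$
Since $\Xi$ kills no nonzero integer vector, the Riemann–Lebesgue lemma shows that $(\lambda\omega_j\cdot x)_j$ equidistributes modulo $2\pi$ as $\lambda\to\infty$. Hence the distribution of $\Lambda_\lambda$ tends to the uniform one.

Take $0\le\chi\le1$, and let $\rho$ be a Fejér mean of $\operatorname{sgn}\cos$. Then $|\rho|\le1$, and $\rho$ has only odd harmonics. Set
$$\psi_S^\lambda(x)=\chi(x)\prod_{j:\,S_j=1}\rho(\lambda\omega_j\cdot x),\qquad\mathcal E_\lambda v=\sum_{S\in G}\widehat v(S)\,\psi_S^\lambda .$$
The multilinear extension of $v$ to $[-1,1]^M$ takes values in the convex hull of $v(G)$. Thus $\mathcal E_\lambda v$ takes values in the convex hull of $v(G)\cup\{0\}$. Fix $\chi$ and $\rho$ so close in $L^1$ to $1$ and $\operatorname{sgn}\cos$ that, for all large $\lambda$,
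$$\|\mathcal E_\lambda v-v\circ\Lambda_\lambda\|_{L^1}<\varepsilon/3\qquad(v\in\mathcal O).\tag{11}$$

The function $\psi_S^\lambda$ is a fixed finite combination of waves $\chi e^{\mathrm i\lambda(\Xi\mathbf a)\cdot x}$, where $\mathbf a\in\mathbb Z^M$ and $\mathbf a\equiv S\pmod2$. If several vectors $\Xi\mathbf a$ lie in one view, then the corresponding $\mathbf a$ have rank at most $\ell$. Their minors of order $\ell+1$ vanish, so they also have rank at most $\ell$ modulo $2$. Therefore, if $\{S_1,\dots,S_r\}$ is not visible, Step 5 applies to every choice of one wave from each $\psi^\lambda_{S_a}$.

Call $\tau\subset G\times\{1,\dots,n\}$ visible if its projection to $G$ is visible. Sum the identities of Step 5 and separate real and imaginary parts. We obtain functions $b_1^\lambda,\dots,b_N^\lambda\in C_c^\infty(\Omega;\mathbb R^n)$, bounded by $1$, such that
$$\prod_{(S,i)\in\tau}L(\psi_S^\lambda\mathbf e_i)=\frac1\lambda\,q_{\tau,\lambda}\bigl(L(b_1^\lambda),\dots,L(b_N^\lambda)\bigr)\tag{12}$$
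for every non-visible $\tau$ and every $k$-view measurement $L$. Here $N$ does not depend on $\lambda$, and $q_{\tau,\lambda}$ is a real homogeneous polynomial of degree $|\tau|$ whose coefficients are bounded in $\lambda$.

Let $(w,t)\in X\times\mathbb R^N$ be independent of $V_\nu$, with a smooth density $\vartheta$ supported in a small closed ball $\mathcal B$ about $0$. Define
$$U_\nu^\lambda=\mathcal E_\lambda(V_\nu+w)+\sum_{j=1}^Nt_jb_j^\lambda .$$
Let $K_\lambda$ be the set of all values of this expression when $V_\nu$ is replaced by a point of $\overline{\mathcal O}$ and $(w,t)\in\mathcal B$. We choose $\mathcal B$, independently of $\lambda$, so small that $K_\lambda$ consists of $\Gamma$-valued functions and $\|U_\nu^\lambda-\mathcal E_\lambda V_\nu\|_\infty<\varepsilon/3$. Then $K_\lambda$ is a finite-dimensional compact convex set of smooth images.

**Step 7 (exact equivalence in $H^n$).** We show that
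$$\delta_\lambda:=\sup\bigl\{\mathbb Eg(U_0^\lambda)-\mathbb Eg(U_1^\lambda):\ g\in\mathcal V_k,\ |g|\le1\text{ on }K_\lambda\bigr\}\longrightarrow0.\tag{13}$$
Take any sequence $\lambda\to\infty$ and any $g_\lambda\in\mathcal V_k$ with $|g_\lambda|\le1$ on $K_\lambda$. Put
$$A_\lambda(v,t)=g_\lambda\Bigl(\mathcal E_\lambda v+\sum_jt_jb_j^\lambda\Bigr),\qquad F_\lambda(v)=\int A_\lambda(v+w,t)\,\vartheta(w,t)\,dw\,dt .$$
Then $\mathbb Eg_\lambda(U_\nu^\lambda)=\mathbb EF_\lambda(V_\nu)$.

Use the numbers $\widehat v_i(S)$ as coordinates on $X$, and let $\partial_\tau$ be the product of the first derivatives in the coordinates of $\tau$. For non-visible $\tau$, identity (12) gives
$$\partial_\tau A_\lambda=\lambda^{-1}q_{\tau,\lambda}(\nabla_t)A_\lambda$$
in distributions. For a term $\zeta\circ L$ with smooth $\zeta$ this is the chain rule, since both operators are homogeneous of order $|\tau|$. The case of continuous $\zeta$ follows by approximation.

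Move the derivatives onto $\vartheta$. On $\mathcal O$, every derivative of $F_\lambda$ is then bounded uniformly in $\lambda$, and $\partial_\tau F_\lambda=O(1/\lambda)$ for non-visible $\tau$. Hence a subsequence converges in $C^\infty(\mathcal O)$ to a function $F$ with
$$\partial_\tau F=0\qquad\text{for all non-visible }\tau.$$

Such an $F$ is a sum of smooth functions, each depending on a visible set of coordinates. We prove this with the visible sets replaced by any family $\mathcal D$ closed under taking subsets, by induction on $|\mathcal D|$.

If $\mathcal D$ is empty, then $F=\partial_\emptyset F=0$. Otherwise let $\tau$ be maximal in $\mathcal D$. The derivative of $\partial_\tau F$ in each coordinate outside $\tau$ vanishes. By convexity, $\partial_\tau F$ is therefore a smooth function on the projection $\mathcal O_\tau$ of $\mathcal O$ to the coordinates in $\tau$.

On an open convex set, every smooth function has a smooth antiderivative in each coordinate: integrate from a smooth section, which exists by a partition of unity. So there is $F_\tau\in C^\infty(\mathcal O_\tau)$ with $\partial_\tau F_\tau=\partial_\tau F$. The function $F-F_\tau$ satisfies the hypothesis for $\mathcal D\setminus\{\tau\}$, which completes the induction.

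Since $V_0,V_1$ are matched, it follows that $\mathbb EF(V_0)=\mathbb EF(V_1)$. Their laws have compact support in $\mathcal O$, so $\mathbb EF_\lambda(V_0)-\mathbb EF_\lambda(V_1)\to0$ along the subsequence. This proves (13).

By the Hahn–Banach and Riesz theorems, there is a signed measure on $K_\lambda$, of norm $\delta_\lambda$, that agrees on $\mathcal V_k$ with the difference of the laws of $U_0^\lambda$ and $U_1^\lambda$. Apply the repair (4) once more. The resulting random images are exactly $k$-equivalent, and they coincide with $U_\nu^\lambda$ with probability tending to $1$. Together with (11), this proves Claim B and the theorem. ∎

## 3 Quantitative corollaries (the number of views)

Theorem 1 turns each result on polynomial approximation into a result on views, with the same constant.

**Corollary 1 (the $L^1$ norm).** *Let $\Gamma=[-1,1]$. Let $k(\varepsilon)$ be the least $k$ for which $\|u\|_{L^1}$ is within distance $\varepsilon$ of $\mathcal V_k$ on every compact set of images. Then*
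$$k(\varepsilon)\sim\frac{\beta}{\ell\,\varepsilon}\qquad(\varepsilon\to0),$$
*where $\beta=0.2801\ldots$ is Bernstein's constant.*

*Proof.* Apply Theorem 1(a) and Bernstein's theorem that $mE_m(|t|)\to\beta$ on $[-1,1]$; see [3], and [18] for the numerical value. ∎

The extremal images oscillate rapidly, but an obstruction is already present among slowly varying images.

**Corollary 2 (a fixed smoothness class).** *For $A>0$, let $K_A$ be the compact set of $A$-Lipschitz images. The distance from $f_\Phi$ to $\mathcal V_k$ in $C(K_A)$ tends to $E_m(\Phi)$ as $A\to\infty$. For each fixed $A>0$, it is zero if and only if $\Phi$ is a polynomial of degree at most $m$.*

*Proof.* Each compact set in Theorem 1(b) lies in some $K_A$, which gives the limit. Step 1 gives the "if" part.

Suppose the distance is zero, and put $r=m+1\ge\ell+2$. Choose $\xi_1,\dots,\xi_r$ with sum zero such that any $\ell+1$ of them are independent. A generic linear image of the vertices of a centred simplex will do. Since $r>k\ell$, Step 5 applies. Take $\chi\ge0$, not identically zero.

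Work in the finite-dimensional space spanned by the constants and the real and imaginary parts of the functions $\phi_{a,\alpha}\mathbf e_{i_a}$. By (9), the combination of directional derivatives $\sum_\alpha c_\alpha\prod_a\partial_{\phi_{a,\alpha}\mathbf e_{i_a}}$ annihilates $\mathcal V_k$. In this space, $K_A$ is a neighbourhood of every constant $z\in\operatorname{int}\Gamma$. Hence the operator also annihilates $f_\Phi$ near $z$, in distributions.

Averaging over translations by small constants replaces $\Phi$ by a mollification $\widetilde\Phi$. Evaluating at $z$ and using (10), we get
$$\partial_{i_1}\cdots\partial_{i_r}\widetilde\Phi(z)\,\Bigl(\int\chi^r\,dx+O(1/\lambda)\Bigr)=0.$$
For large $\lambda$ the bracket is nonzero. So all distributional derivatives of $\Phi$ of order $m+1$ vanish in $\operatorname{int}\Gamma$. ∎

Universality does hold on linear models of small dimension. The next statement is the ridge density criterion of [13, 19] combined with classical facts on secant varieties of curves.

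**Proposition (finite-dimensional models).** *Let $\ell=1$. If a compact set $K$ lies in a subspace $\mathcal X\subset H^n$ of dimension at most $2k$, then $\mathcal V_k$ is dense in $C(K)$. This can fail in dimension $2k+1$.*

*Proof.* The one-view measurements $u\mapsto\int(u\cdot c)e^{\xi\cdot x}dx$ span $\mathcal X^*$. Passing a polynomial curve through suitable parameters $(c,\xi)$ gives an analytic curve $\gamma(t)$ of such measurements that spans $\mathcal X^*$. Its Wronskian is nonzero at some point. By Rolle's theorem, on a small interval about that point no function $\langle\gamma(t),u\rangle$ with $u\ne0$ has $\dim\mathcal X$ zeros, counted with multiplicity.

For distinct $t_1,\dots,t_k$ in this interval, the vectors $\gamma(t_s),\gamma'(t_s)$ therefore span $\mathcal X^*$. So the sums $\sum_sc_s\gamma(t_s)$ fill an open set. A measure on $K$ that annihilates $\mathcal V_k$ has a Laplace transform vanishing on this set, and hence is zero.

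For the second statement, take $u_a=(\partial_1^a\partial_2^{2k-a}\phi)\,\mathbf e_1$ for $0\le a\le2k$, where $0\ne\phi\in C_c^\infty(\Omega)$. A measurement from the view $\mathbb R\omega$ has $L(u_a)=c\,\omega_1^a\omega_2^{2k-a}$. Thus every $k$-view measurement satisfies $\det(L(u_{a+b}))_{a,b=0}^k=0$. The corresponding nonzero differential operator annihilates $\mathcal V_k$ on the span of the $u_a$, which rules out density on any ball of that span. ∎

## 4 Applications

### 4.1 Integral-type functionals of two images

Let $n=2$, $\Gamma=[0,1]^2$ and $\ell=1$. The correlation $\int uv$ and the squared distance $\int(u-v)^2$ can be approximated arbitrarily well with one view per term.

The distance $\int|u-v|$ cannot be approximated arbitrarily well with any fixed number of views per term. Its integrand has the same $E_m$ as $|t|$ on $[-1,1]$: substitute $t=u-v$ for one inequality, and restrict to $u+v=1$ for the other. The best quadratic and cubic approximation to $|t|$ is $t^2+1/8$. So the worst-case error is exactly $1/8$ for $k=1,2,3$.

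### 4.2 Tomography of heterogeneous populations

In single-particle cryo-electron microscopy, each three-dimensional specimen is projected once onto a plane. This is the case $d=3$, $\ell=2$, $k=1$, so $m=3$.

With known orientations and without a structural prior, the data determine the first three moments of the population's mean density histogram. Theorem 1(b) shows that no further weakly continuous feature of the mean histogram is determined in general. Any two histograms with the same three moments can be approached by populations whose projections have identical laws in every direction.

More particles do not help, and neither does a different distribution of orientations, provided it is independent of the specimen. With $k\ge2$ tilts per specimen, the number of determined moments becomes $2k$. These are worst-case statements. They do not exclude identifiability within a particular molecular model.

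### 4.3 Relation to perceptrons of bounded order

Minsky and Papert [14] studied units that each see $k$ pixels. For symmetric targets on binary images, averaging over pixel permutations reduces such models to polynomials of degree $k$.

That argument is unavailable here, because rearranging pixels destroys the views and each view contains infinitely many real numbers. Theorem 1 shows that the reduction to polynomials nevertheless holds for integral functionals, with no loss in the error.

**Further connections (brief).** Since $k$-equivalence is an equality of laws, the lower bound holds for sums of arbitrary continuous functions of $k$ views. It therefore covers deep encoders applied to groups of $k$ views, followed by sum pooling and a linear output. A general nonlinear map after pooling restores universality by the Stone–Weierstrass theorem, because one-view measurements separate images.

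**Remark on the literature.** Recent quantitative results on ridge sums, such as [6, 17], do not group the measurements into views. For restricted directions in finite dimensions, Vostrecov and Kreines [19] and Lin and Pinkus [13] characterize density through the homogeneous polynomials vanishing on those directions; see [2] for the Cramér–Wold side. This is the principle behind Step 5 and Corollary 2. Those criteria decide whether the error vanishes, but do not give its size.

Classical nonuniqueness results in tomography [7, 16] fix finitely many views in advance. Their examples are distinguished by a model that may choose other views. The Fourier-slice reasoning of Step 1 is familiar from the moment methods of Kam [9] and of Katsevich, Katsevich and Singer [10]. To our knowledge, the exact lower bounds in Theorems 1 and 2 and the construction in Theorem 1(b) are new.

Several tools are borrowed:

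- The use of (3) to build product priors comes from functional estimation [5, 12].
- The duality between bounded-order approximation and exact indistinguishability appears in [4].
- The averages (5) are standard in the study of affine-invariant properties [8].
- Step 4 combines Lindeberg's replacement method with a correction in the spirit of [1].
- Testing on localized plane waves is a device from compensated compactness [15].
- The decomposition in Step 7 is an elementary case of the Ehrenpreis–Malgrange theory of constant-coefficient systems on convex sets.

## 5 Conclusion

When each scalar nonlinearity in (1) may consult only $k$ views of dimension $\ell$, the worst-case error for $\int\Phi(u)\,dx$ on compact sets is
$$E_{\max(k\ell,\,\ell+1)}(\Phi).$$
The same count explains both bounds. The degree is the largest number of generic frequencies with sum zero that $k$ views can cover.

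We have not determined the order of the error in $k$ on a fixed Lipschitz class. Nor do we know whether the formula holds for finitely many grey levels, since our corrections use the interior of $\Gamma$. A third problem is to find the exact error for nonlinear functionals of the histogram, for which Theorem 1(b) gives only a lower bound.

## Appendix A. Operator-valued extension

When $k=1$, the extra degree in Theorem 1 comes from integration over $\Omega$, which forces the frequencies to sum to zero. It is lost when the whole output image is required.

**Theorem 2 (Exact error for pointwise operators).** *Let $1\le p<\infty$ and $Y=L^p(\Omega)$. Let $\mathcal V_k(Y)$ consist of the finite sums $\sum_jy_j\,\zeta_j(L_j(u))$, with $y_j\in Y$, continuous $\zeta_j$ and $k$-view measurements $L_j$. Then, for every $\Phi\in C(\Gamma)$,*
$$\sup_K\ \inf_{g\in\mathcal V_k(Y)}\ \sup_{u\in K}\|\Phi\circ u-g(u)\|_Y=E_{k\ell}(\Phi),$$
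*where $K$ runs over the compact sets of images.*

*Proof.*

**Step 1 (the upper bound, and the case $k\ge2$).** Let $q$ be a polynomial of degree at most $k\ell$, and let $u_N$ be the Fejér means used earlier. Then $q\circ u_N\to q\circ u$ in $Y$, uniformly on compact sets of images. Each term of $q\circ u_N$ is a fixed function times a product of at most $k\ell$ Fourier coefficients of $u$. Hence $u\mapsto q\circ u_N$ belongs to $\mathcal V_k(Y)$, which gives the upper bound.

If $k\ge2$, then $m=k\ell$. Integrating the output over $\Omega$ and applying Theorem 1(a) gives the lower bound. From now on $k=1$.

**Step 2 (a matched pair with two regions).** Choose $\mu_0,\mu_1$ as in (3), with $\ell$ in place of $m$. The measures $\mu_0\otimes\mu_1$ and $\mu_1\otimes\mu_0$ on $\Gamma\times\Gamma$ have the same moments of degree at most $\ell$. Apply Claim A to them, with $k=1$ and with $\ell-1$ in place of $\ell$.

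This gives laws $Q_0,Q_1$ of pairs $(v^0,v^1)$ on a cube $G$, whose Walsh coefficients have the same law on each subspace of dimension at most $\ell-1$. Average both laws over translations of $G$. This preserves that property and the histograms.

Regard a pair as one function on $\mathbb F_2\times G$ by setting $v(e,y)=v^e(y)$. Let $\mathsf s$ exchange $v^0$ and $v^1$, and put
$$Q=\tfrac12(Q_0+\mathsf s_*Q_1).$$
We check that $Q$ and $\mathsf s_*Q$ are matched for the original value of $\ell$. Let $T\subset\mathbb F_2\times G$ be a subspace of dimension at most $\ell$.

If $(1,0)\in T$, then $T=\mathbb F_2\times T'$ with $\dim T'\le\ell-1$. So $Q_0$ and $Q_1$ have the same marginal on $T$, and so do $\mathsf s_*Q_0$ and $\mathsf s_*Q_1$. Hence $Q$ and $\mathsf s_*Q$ agree on $T$.

Otherwise $T=\{(y\cdot S,S):S\in T'\}$ for some $y\in G$ and some subspace $T'\subset G$. On $T$, the exchange multiplies $\widehat v(e,S)$ by $(-1)^e=(-1)^{y\cdot S}$. Translation by $y$ has the same effect and leaves $Q$ invariant, so again the marginals agree.

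**Step 3 (return to $Y$).** By taking $\varepsilon$ small in Claim A, we can make the mean under $Q$ of
$$\frac1{2|G|}\sum_{e,y}(-1)^e\,\Phi(v(e,y))$$
arbitrarily close to $\frac12\int\Phi\,d(\mu_0-\mu_1)=E_\ell(\Phi)$. Under $\mathsf s_*Q$ this mean changes sign.

Apply Claim B to $Q$ and $\mathsf s_*Q$, and let $K$ be the resulting compact set. Put $a(x)=(-1)^{e(x)}$, where $e(x)$ is the first coordinate of $\Lambda(x)$. For any $\eta>0$, we can thus find $1$-equivalent random images in $K$ with
$$\mathbb E\int a\,\Phi(U_0)\,dx-\mathbb E\int a\,\Phi(U_1)\,dx\ge2E_\ell(\Phi)-\eta .$$
For $g\in\mathcal V_1(Y)$, the functional $u\mapsto\int a\,g(u)\,dx$ belongs to $\mathcal V_1$, so it has the same mean under $U_0$ and $U_1$. Since $|a|=1$ and $|\Omega|=1$, we get
$$2\sup_{u\in K}\|\Phi\circ u-g(u)\|_Y\ge2E_\ell(\Phi)-\eta.$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix B. Application of Theorem 2 to imaging

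Filtered backprojection in the plane processes each view separately and adds the resulting images. A natural learned variant replaces the linear processing by arbitrary continuous maps $F_j\colon L^2(\theta_j;\mathbb R^n)\to Y$:
$$g(u)=\sum_jF_j(R_{\theta_j}u).$$
One might hope that it could output a contrast-enhanced or softly thresholded image $\Phi\circ u$ directly.

The lower bound in Theorem 2 uses only equality of one-view laws, so it applies to all such $g$. Their worst-case error is $E_1(\Phi)$, which is already achieved by a linear reconstruction followed by the best affine approximation to $\Phi$. For planar projections of three-dimensional objects, the corresponding limit is the best quadratic approximation.
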